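# Tight Bounds for Identifying Qualitative Relations in Genetic Networks in the Comparison Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A qualitative relation states that a gene is activated exactly when the expression level of another gene exceeds some threshold. Akutsu, Miyano, and Kuhara gave an $O(mn\log(mn))$ time Monte Carlo algorithm that counts such relations between $n$ real-valued inputs and $n$ Boolean outputs from $m$ examples. This paper determines how far that bound can be lowered when the real values are accessed by comparisons. The randomized time complexity is
$$\Theta\bigl(mn\log(2+\min\{m,\log(1+n/m)\})\bigr)$$
for all $m,n\ge2$. In particular, it is $\Theta(mn\log\log n)$ for $\log n\le m\le n^{1-\epsilon}$, and it is linear for $m=\Omega(n)$. The lower bound uses no unproved hypothesis and also holds for deterministic algebraic computation trees. The upper bound is attained by a Las Vegas algorithm that avoids sorting the expression profiles. Deterministically, we attain the optimal number of comparisons for all $m$ and $n$, and the optimal time when $m=\Omega(n)$ or $m$ is polylogarithmic in $n$.

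**Key words:** genetic network, qualitative relation, lower bound, random sampling, fingerprint function.

## 1. INTRODUCTION

GENE EXPRESSION LEVELS ARE REAL NUMBERS, whereas the Boolean model of a genetic network allows only two states per gene. Qualitative models connect the two by making a threshold part of each regulation rule (Akutsu *et al.*, 2000b). An inference algorithm must then find the thresholds together with the regulators.

Akutsu *et al.* (2000a) studied this task for rules with one input. For $n$ genes and $m$ examples, they improved the naive $O(mn^2)$ bound to $O(mn\log(mn))$ by sorting each expression profile and computing a fingerprint for every threshold. They described this Monte Carlo algorithm as nearly optimal and left a deterministic counterpart open. Standard techniques give $O(mn\log m)$ time, even deterministically (see Section 4.1). This is the cost of sorting the profiles. We know of no earlier bound below it, and of no lower bound above the input size $mn$.

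In this paper, we show that neither $mn\log m$ nor $mn$ is the correct order in general. We construct examples on which any comparison algorithm must do as much work as sorting every profile in blocks of about $\min\{m,\log(n/m)\}$ values. We then show that this much work always suffices, because the Boolean outputs can be used to predict the relevant part of the order of each profile. The lower bound is unconditional, and so it is unaffected by the recent refutations of fine-grained hardness hypotheses (see Bringmann and Gorbachev, 2026).

Several earlier studies concern problems that need less than a full sort. Fredman (1976) showed that $m$ values can be sorted with $\log|\Gamma|+O(m)$ comparisons if their order is promised to lie in a known set $\Gamma$. Our problem has no such promise. Goddard *et al.* (1993) gave optimal randomized comparison bounds for local sorting and for finding the maxima of given sets. Computing the minimum of every output set and the maximum of its complement would solve our problem, but this amounts to sorting when, for example, all two-element sets occur.

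Our proofs also borrow known ideas. The lower bound embeds the closeness problem for real numbers (Fredman and Weide, 1978). It uses the theorem of Ben-Or (1983) and an exchange argument of the kind used for element distinctness (Manber and Tompa, 1985). The deterministic algorithm combines prediction by halving (Littlestone, 1988), heavy paths (Sleator and Tarjan, 1983), and searching from a predicted position, as in Bai and Coester (2023). The randomized algorithm follows the sample-and-refine scheme of Clarkson and Shor (1989) and Karger *et al.* (1995), and it retains the incremental fingerprints of Akutsu *et al.* (2000a).

## 2. PROBLEMS AND RESULTS

### 2.1. Identification of qualitative relations

We assume $m,n\ge2$ and $1\le l\le n$. The case $l=n$ corresponds to a network. Logarithms are to base 2, and an index $k\in[m]=\{1,\ldots,m\}$ of an example is called a *row*.

**INPUT:** real values $x_i(k)$ and Boolean values $y_j(k)$, for $i\in[n]$, $j\in[l]$, and $k\in[m]$.

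Let $Y_j=\{k\mid y_j(k)=1\}$. The input $x_i$ is *related* to the output $y_j$ if $Y_j=\{k\mid x_i(k)>\gamma\}$ for some real $\gamma$. We consider two problems of Akutsu *et al.* (2000a).

**COUNTING:** For every output, report how many inputs are related to it.

**IDENTIFICATION:** Decide whether every output has exactly one related input, and report these inputs if so.

Our algorithms solve both problems. Our lower bounds hold for the yes/no part of IDENTIFICATION, and hence for both problems.

### 2.2. Models and bounds

A *comparison algorithm* runs on a unit-cost RAM with $O(\log(mn))$-bit words and accesses the real values only by three-way comparisons between two of them. An *algebraic computation tree* may also use real constants, the operations $+,-,\times,/,\sqrt{\ }$, and sign tests. In the lower bounds, all processing of the Boolean values is free. Some restriction on the model is necessary, because small integer values could be sorted in linear time.

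Define
$$\Lambda=\log\bigl(2+\min\{m,\ \log(1+l/m)\}\bigr).$$
We prove the following results:

- an $\Omega(mn\Lambda)$ lower bound for randomized comparison algorithms with bounded error and for deterministic algebraic computation trees (Theorem 1),
- an $O(mn\log(2+\min\{m,l/m\}))$ time deterministic algorithm (Theorem 2),
- a polynomial time deterministic algorithm making $O(mn\Lambda)$ comparisons (Theorem 3),
- an $O(mn\Lambda)$ expected time Las Vegas algorithm (Theorem 4).

For $l=n$ and any fixed $\epsilon>0$, the time complexity of comparison algorithms is therefore as follows.

| Number of examples | Complexity | Attained by |
|---|---|---|
| $m\le(\log n)^{O(1)}$ | $\Theta(mn\log m)$ | deterministic algorithm |
| $\log n\le m\le n^{1-\epsilon}$ | $\Theta(mn\log\log n)$ | Las Vegas algorithm |
| $m=\Omega(n)$ | $\Theta(mn)$ | deterministic algorithm |

## 3. LOWER BOUNDS

Let
$$s=\left\lfloor\tfrac12\min\{m,\log(l/m)\}\right\rfloor,$$
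and let $s_0$ be a sufficiently large absolute constant. In Sections 3.1–3.3 we assume $s\ge s_0$, so that $\log s=\Theta(\Lambda)$. Section 3.4 treats the other case.

### 3.1. Construction of examples

Divide the rows into $q=\lfloor m/(2s)\rfloor$ blocks $C_1,\ldots,C_q$ of $2s$ rows each, and a possibly empty remainder. Divide each block into $s$ pairs. A set *splits* a pair if it contains exactly one of its two rows. Let $\mathcal G$ consist of all sets
$$C_1\cup\cdots\cup C_{c-1}\cup V,$$
where $1\le c\le q$ and $V\subseteq C_c$ splits at least two pairs. Then $|\mathcal G|\le q4^s\le l/2$.

The outputs are the members of $\mathcal G$, repeated so that there are $l$ of them. For each member of $\mathcal G$, one input is its 0/1 indicator vector. Since $\mathcal G$ contains neither $\emptyset$ nor $[m]$, every output is related to exactly one indicator.

The other inputs, at least $n/2$ in number, are called *test inputs*. In a test input, every value in a block will exceed all values in later blocks and in the remainder. A pair with values $a<a'$ defines the interval $[a,a')$.

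**Lemma 1.** *The answer to IDENTIFICATION is yes if and only if, in every block of every test input, the $s$ intervals are pairwise disjoint.*

**Proof.** The answer is yes if and only if no test input is related to an output. The set $\{k\mid x(k)>\gamma\}$ splits a pair exactly when $\gamma$ lies in the interval of that pair. Thus, if the set belongs to $\mathcal G$, two intervals of one block intersect. Conversely, suppose that $\gamma$ lies in two intervals of $C_c$. Then the set splits two pairs of $C_c$, contains all earlier blocks, and avoids the later blocks and the remainder. Hence it belongs to $\mathcal G$. ■

**Example 1.** To illustrate, take one block with the pairs $\{1,2\}$ and $\{3,4\}$. Then $\mathcal G=\{\{1,3\},\{1,4\},\{2,3\},\{2,4\}\}$. The input $(5,4,3,2)$ is related to no output. Exchanging two consecutive values gives $(5,3,4,2)$, which is related to $\{1,3\}$.

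We call one block of one test input a *group*. The number $M$ of groups satisfies $mn/8\le Ms\le mn$. A group in block $C_c$ is specified by parameters $u_1,\ldots,u_s\in[0,2s]$. Its $p$-th pair receives the *upper entry* $u_p+1-3sc$ and the *lower entry* $u_p-3sc$. The remainder receives the value $-3s(q+1)$.

### 3.2. Algebraic computation trees

Ben-Or (1983) proved that there are absolute constants $c_1,c_2>0$ with the following property. If $W\subseteq\mathbb R^d$ has $N$ connected components, then every algebraic computation tree deciding membership in $W$ has depth at least $c_1\log N-c_2d$.

Let $W\subseteq[0,2s]^{Ms}$ be the set of parameter vectors in which any two parameters of the same group differ by at least 1. The order of the parameters in each group is constant on a connected component of $W$. Every combination of orders occurs, since we may permute $2,4,\ldots,2s$. Hence $W$ has at least $(s!)^M$ components.

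By Lemma 1, a tree of depth $T$ for IDENTIFICATION gives a tree of depth $T+O(mn)$ for $W$: check the ranges of the parameters, compute the inputs, and run the given tree. Therefore
$$T\ge c_1M\log(s!)-O(mn)=\Omega(mn\log s).$$

### 3.3. Randomized comparison algorithms

Independently in each group, let $(u_1,\ldots,u_s)$ be a uniformly random permutation of $(2,4,\ldots,2s)$. Add a fixed constant to each input vector so that different vectors occupy disjoint ranges. This changes no relation. The resulting instance $X$ has the answer yes.

A *junction* consists of the lower entry of a pair and the upper entry of the pair immediately below it in the same group. There are $J=M(s-1)$ junctions. Let $X'$ be obtained from $X$ by exchanging the two values of a uniformly random junction. By Lemma 1, $X'$ has the answer no.

No other entry lies between the exchanged values or equals either of them. Consequently, a deterministic comparison tree follows the same path on $X$ and $X'$ unless, on $X$, it compares the two entries of that junction.

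**Lemma 2.** *A deterministic comparison tree of depth $T\le(J/60)\log(s/e)$ compares at least $J/10$ junctions of $X$ with probability at most $1/10$.*

**Proof.** Fix $h$ distinct pairs of entries. Requiring them all to be junctions is either impossible or prescribes $h$ distinct conditions of the form "pair $p$ is immediately above pair $p'$."

Suppose that $h'$ of the conditions concern a given group. If they can be satisfied, they join its $s$ pairs into $s-h'$ chains. They then hold with probability
$$\frac{(s-h')!}{s!}\le(s!)^{-h'/s}\le(e/s)^{h'}.$$
Since the groups are independent, all $h$ conditions hold with probability at most $(e/s)^h$.

Let $h=\lceil J/10\rceil$. The tree has at most $3^T$ paths, and there are at most $2^T$ ways to choose $h$ comparisons on a path. The probability in question is thus at most
$$6^T(e/s)^h\le(e/s)^{J/20}\le1/10,$$
where we used $6^T\le2^{3T}$ and $J\ge s_0-1$. ■

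Such a tree compares the chosen junction with probability at most $1/5$. Its error probabilities on $X$ and $X'$ therefore sum to at least $4/5$. The same holds for any distribution over such trees. Since $4/5>2/3$, a randomized algorithm with error at most $1/3$ needs more than $(J/60)\log(s/e)=\Omega(mn\log s)$ comparisons.

### 3.4. The remaining case

If $s<s_0$, then $\Lambda=O(1)$. A comparison or arithmetic operation involves at most two entries, so it is enough to show that $\Omega(mn)$ entries must be inspected.

Let every output be $\{1\}$, and let $x_1$ be its indicator. For each $i\ge2$, choose $k_i\in\{2,\ldots,m\}$ uniformly and independently. Put $x_i(1)=1$ and $x_i(k_i)=2$, and let the other entries be 0. The answer is yes. It becomes no if we choose a random $i\ge2$ and change $x_i(k_i)$ to 0. An algorithm with error at most $1/3$ must therefore inspect, in expectation, at least $(n-1)/3$ of the entries $x_i(k_i)$.

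Suppose that it inspects at most $T$ entries. At most $2T/(m-1)$ vectors receive $(m-1)/2$ or more inspections. Until a vector has received that many, each inspection discovers $k_i$ with conditional probability at most $2/(m-1)$. The expected number of discoveries is thus at most $4T/(m-1)$, and $T\ge(m-1)(n-1)/12$. We have proved:

**Theorem 1.** *For all $m,n\ge2$ and $1\le l\le n$, every randomized comparison algorithm that solves IDENTIFICATION or COUNTING with error at most $1/3$ makes $\Omega(mn\Lambda)$ comparisons in the worst case. Every deterministic algebraic computation tree for either problem has depth $\Omega(mn\Lambda)$.*

The bound also applies to the expected cost of a Las Vegas algorithm. Stopping it at three times its worst-case expected cost gives an algorithm with error at most $1/3$.

## 4. ALGORITHMS

We first fix some notation. Let $\mathcal F$ be the family of distinct sets among $Y_1,\ldots,Y_l,\emptyset,[m]$, and let $L=|\mathcal F|\le l+2$. We identify sets with binary strings. The family is found in $O(ml)$ time with a trie. For each member, we keep a counter and the last related input found. It then suffices to find the members related to each input $x$.

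Order the rows by their values under $x$, breaking ties by index, and write $k\succ k'$ if $k$ is higher. A *top set* of $R\subseteq[m]$ consists of the $t$ highest rows of $R$, for some $0\le t\le|R|$. It is *live* if it equals $Y\cap R$ for some $Y\in\mathcal F$, which is then called a *witness*.

The members related to $x$ are exactly the live top sets of $[m]$ that do not separate two equal values. We call this last condition the *tie test*. It holds automatically for $\emptyset$ and $[m]$. For any other top set, it takes one comparison between the lowest row inside and the highest row outside.

We use the standard method for longest common extensions, based on a suffix tree and lowest common ancestors (Gusfield, 1997).

**Proposition 1.** *Binary strings of equal length can be preprocessed deterministically in time linear in their total length so that, for any two strings and any position, their next mismatch is found in constant time. In particular, all $d$ mismatches of two strings can be listed in $O(1+d)$ time.*

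### 4.1. A simple deterministic algorithm

For completeness, we derive the $O(mn\log m)$ bound from the naming technique of Karp *et al.* (1972). Build a balanced binary tree on the rows and run merge sort on it for all inputs. At a node with row set $I$, each input has $|I|+1$ top sets, and merging expresses each as the union of a top set from each child. Each set $Y\cap I$ is likewise the union of two restrictions.

Proceeding upward, give these sets integer names by radix sorting the triples (node, left name, right name). Two sets at a node receive the same name exactly when they are equal. Each level takes $O(mn)$ time. The names at the root and the tie test give the answer.

### 4.2. A deterministic algorithm based on prediction

Construct the trie of $\mathcal F$. The *weight* of a node is the number of leaves below it. At each internal node, the edge to one child of largest weight is *heavy*, and the other edge, if present, is *light*. The *guess* of a node is the member of $\mathcal F$ reached from it by following heavy edges. We store the guesses and a table giving the node of each string at each depth, and we apply Proposition 1. All this takes $O(mL)$ time.

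For an input $x$, we process the rows in the order $1,\ldots,m$. After row $k$, we hold a doubly linked list with one *item* for each live top set of $[k]$, in order of increasing size. An item stores the guess of its trie node. It also stores its *gap*, which is bounded by the lowest row in the set and the highest row of $[k]$ outside it. Missing bounds are infinite. The node itself can be recovered from the guess and $k$.

Initially, the only item is the root. We add two permanent sentinel items. The first lies above all rows and has the guess $\emptyset$. The last lies below all rows and has the guess $[m]$. Each pair of adjacent items is *filed* under the next unprocessed row at which their guesses differ, if there is one. Filing or removing a pair takes constant time.

Consider the next row $k$. The *correct bit* of an item is 0 if its gap lies above $k$, and 1 if its gap lies below $k$. At most one gap contains $k$, and for that item both bits are correct. An item is *touched* if its gap contains $k$ or its guess has an incorrect bit at $k$. Sentinels are never touched. Let $\tau_k$ be the number of touched items.

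**Lemma 3.** *At most $2\tau_k+1$ pairs are filed under $k$. Every maximal run of touched items contains a member of such a pair.*

**Proof.** At most $2\tau_k$ adjacent pairs have a touched member. If both members of a pair filed under $k$ are untouched, then one lies above $k$ and the other below. There is at most one such pair.

Now take a maximal run together with its two untouched neighbors. If no adjacent pair among these items is filed under $k$, they all guess the same bit. If this bit is 0, the lower neighbor lies above $k$. The entire run then lies above $k$ and is untouched, a contradiction. If the bit is 1, the symmetric argument applies to the upper neighbor. ■

Row $k$ is processed as follows.

1. Find all touched items by walking outward from the pairs filed under $k$, marking items as they are found.
2. Replace each touched item by those children of its node that exist and correspond to a correct bit. Each new item takes the guess of its node. If the old gap contains $k$, divide it at $k$.
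3. Remove destroyed pairs from their files. File the new adjacent pairs and the surviving pairs that were filed under $k$.

An untouched item follows a heavy edge, so neither its guess nor its gap changes. The list is therefore maintained correctly, in $O(1+\tau_k)$ time. After row $m$, the guesses are the live top sets, and the gaps supply the tie test.

**Example 2.** Suppose that seven items, including the sentinels, guess the bits $0,1,0,0,0,1,1$, and that row $k$ lies between the third and fourth gaps. The pairs filed under $k$ are $(1,2)$, $(2,3)$, and $(5,6)$. From them we find the touched items 2, 4, and 5.

**Lemma 4.** $\sum_k\tau_k=O(m\log(2+l/m))$.

**Proof.** At most $m$ touches occur because a gap contains the new row. Only these can increase the number of items, each by at most one. Hence at most $m+1$ touches delete an item. Every other touch moves an item along a light edge.

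The visited nodes form a rooted subtree with at most $m+1$ leaves, and each of its edges is traversed once. We count its light edges in two classes.

The trie nodes of weight at least $L/m$ form a subtree with at most $m$ leaves. If a light edge enters such a node, its heavy sibling also belongs to this subtree, so the subtree branches there. There are thus fewer than $m$ light edges of this class.

The weight at least halves along a light edge. Hence each root-to-leaf path has at most $1+\log(1+L/m)$ light edges entering nodes of weight less than $L/m$. Summing over at most $m+1$ paths proves the lemma. ■

Using the faster of this algorithm and that of Section 4.1, we obtain:

**Theorem 2.** *COUNTING and IDENTIFICATION can be solved by a deterministic comparison algorithm in $O(mn\log(2+\min\{m,l/m\}))$ time. In particular, $O(mn)$ time suffices if $l=O(m)$.*

We can save further comparisons at the price of more word operations. At row $k$, scan the list and compute the number $z$ of items that guess 0. Let $z^*$ be the number of items that lie above $k$. Then $|z-z^*|\le\tau_k$.

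The items above $k$ form a prefix of the list, and membership in this prefix is tested by one comparison. A doubling search from position $z$ therefore finds $z^*$ with $O(\log(2+\tau_k))$ comparisons. One more comparison tells whether the next gap contains $k$. All correct bits are then known.

The average of the $\tau_k$ is at most $m$, and it is $O(\log(2+l/m))$ by Lemma 4. By concavity of the logarithm, $\sum_k\log(2+\tau_k)=O(m\Lambda)$. Thus we have:

**Theorem 3.** *COUNTING and IDENTIFICATION can be solved deterministically in polynomial time with $O(mn\Lambda)$ comparisons.*

### 4.3. An optimal randomized algorithm

To bound the whole running time by $O(mn\Lambda)$, we make predictions at only a few thresholds and obtain them from a random sample.

#### 4.3.1. Preprocessing

Let $R_0=[m]$. Form $R_{h+1}$ by retaining each row of $R_h$ independently with probability $1/2$, until the set is empty. Independently, give each row a random word of $\lceil3\log(mL)\rceil$ bits. The *fingerprint* of a set is the bitwise XOR of the words of its rows. Two fixed distinct sets have the same fingerprint with probability at most $(mL)^{-3}$.

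For every nonempty $R_h$, apply Proposition 1 to the restrictions of the members of $\mathcal F$ to $R_h$. Store their fingerprints in a hash table, with one member of $\mathcal F$ for each value that occurs. Universal hashing gives constant expected time per operation (Carter and Wegman, 1979). The preprocessing takes $O(mL)$ expected time and is shared by all inputs.

#### 4.3.2. Refinement of a sample

Fix an input $x$. The *live list* of $R$ records its live top sets in increasing order. Each is represented by its size, a witness, and its lowest row if it is nonempty. The live list of the empty set is trivial.

We compute the live list of $R=R_h$ from that of $R'=R_{h+1}$. Put
$$r=|R|\ge1,\qquad w=w(r)=\lceil\log(2+L/r)\rceil.$$

1. Let $t_0=0$. As long as possible, let $t_{a+1}$ be the least size in the live list of $R'$ that is at least $t_a+w$. This gives $t_1,\ldots,t_g$, where $g\le r/w$. Let $p_1\succ\cdots\succ p_g$ be the corresponding lowest rows, and let $Z_1,\ldots,Z_g$ denote the restrictions of the witnesses to $R$.

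2. For every $k\in R$, compute $\hat b(k)=|\{a\in[g]\mid k\notin Z_a\}|$. To do so, set $Z_0=\emptyset$ and start every counter at $g$. For each $a\in[g]$, list $Z_{a-1}\triangle Z_a$ by Proposition 1. Subtract $g-a+1$ for each row that enters, and add it for each row that leaves.

3. Find $b(k)=|\{a\in[g]\mid p_a\succ k\}|$ by walking along $p_1,\ldots,p_g$ from position $\hat b(k)$. Form the buckets $B_a=\{k\mid b(k)=a\}$ for $0\le a\le g$. Write $S_a=B_0\cup\cdots\cup B_{a-1}$. Thus $S_0=\emptyset$, and $S_a=\{k\in R\mid k\succeq p_a\}$ for $a\ge1$.

4. If $B_a$ contains at least $w$ rows of $R'$, find the $w$-th highest of them by linear-time selection (Blum *et al.*, 1973). Let the *head* $H_a$ consist of the rows of $B_a$ strictly above it. Otherwise, let $H_a=B_a$. Sort every head in decreasing order.

5. The *candidates* are the sets $S_a\cup P$, where $P$ is a possibly empty prefix of $H_a$. Compute their fingerprints and look them up in the table for $R$.

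6. Verify the proposed witnesses in increasing order, starting from the empty set with the witness $\emptyset$. For consecutive matches $T\subset T'$ with proposed witnesses $Y,Y'$, check by Proposition 1 that $(Y\triangle Y')\cap R=T'\setminus T$. If every check succeeds, return the matches. Otherwise, compute the live list by sorting $R$ and testing every member of $\mathcal F$.

**Lemma 5.** *The procedure always returns the live list of $R$.*

**Proof.** Let $T$ be a live top set of $R$. Then $T\cap R'$ is a live top set of $R'$, say of size $t$. Take the largest $a$ with $t_a\le t$. Step 1 implies $t<t_a+w$. Hence $T$ contains $S_a$ and fewer than $w$ further rows of $R'$.

If Step 4 selects a row in $B_a$, then $T$ excludes that row. If it selects none, then $a=g$ and $H_a=R\setminus S_a$. In either case, $T\setminus S_a$ is a prefix of $H_a$. Thus $T$ is a candidate, and its fingerprint is in the table.

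If all checks succeed, induction along the matches shows that every proposed witness is correct. Otherwise, the list is computed directly. ■

To implement Steps 5 and 6, place the buckets consecutively in an array, each beginning with its sorted head. The candidates are distinct prefixes of this array, so their fingerprints take $O(r)$ time in total. The lowest row of a nonempty candidate is the last row of $P$, or $p_a$ if $P$ is empty. Each check compares a mismatch list with a range of the array and stops at the first discrepancy. The checks therefore also take $O(r)$ time.

A check fails only if a top set of $R$ has the same fingerprint as a different set $Y\cap R$. This has probability at most $(r+1)L/(mL)^3$. The direct computation takes $O(r^2L)$ time, so its expected cost is $O(1)$.

#### 4.3.3. Analysis of the running time

We condition on $R$ and take expectations over $R'$. Let
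$$\Delta=\sum_{a=1}^g|Z_a\triangle S_a|.$$
Since the sets $S_a$ are nested,
$$\sum_{a=1}^g|Z_{a-1}\triangle Z_a|\le r+2\Delta.$$
Since $b(k)$ counts the $a\in[g]$ with $k\notin S_a$, we also have $\sum_k|b(k)-\hat b(k)|\le\Delta$. Hence Steps 1–3 take $O(r+\Delta)$ time.

**Lemma 6.** $\mathbb E[\Delta]\le28r$.

**Proof.** For $Y\in\mathcal F$ and $0\le t\le r$, let $d(Y,t)$ be the size of the symmetric difference between $Y\cap R$ and the top set of $R$ of size $t$. This difference avoids $R'$ with probability $2^{-d(Y,t)}$. Moreover,
$$d(Y,t)\ge\bigl||Y\cap R|-t\bigr|.$$

Every $Z_a\triangle S_a$ is such a difference and avoids $R'$. Different values of $a$ give different values of $t$. The terms of $\Delta$ that are at most $4w$ contribute at most $4wg\le4r$. Therefore, however the witnesses were chosen,
$$\mathbb E[\Delta]\le4r+\sum_{Y,t:\ d(Y,t)>4w}d(Y,t)\,2^{-d(Y,t)}.$$
For $d>4w$, we have $d2^{-d}\le2\cdot2^{-d/2}\le2\cdot2^{-w}2^{-d/4}$. Also, $\sum_{v\in\mathbb Z}2^{-|v|/4}<12$. The sum above is thus at most $24L2^{-w}\le24r$. ■

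**Lemma 7.** *Step 4 takes $O(r\log(2+\min\{r,w\}))$ expected time.*

**Proof.** Let $N(k)$ be the size of the head containing $k$, or 1 if there is none. The step takes $O(r+\sum_k\log N(k))$ time.

A head is an interval in the order of $R$ and has fewer than $w$ rows of $R'$. Walk upward from $k$ until $w$ rows of $R'$ have been met or the order ends. The expected length of this walk is at most $2w$, and the same holds downward. Thus $\mathbb E[N(k)]\le\min\{r,4w+1\}$, and Jensen's inequality completes the proof. ■

It remains to sum over the samples. We have $w(r)\le w(m)+1+\log(m/r)$ and $w(m)\le\log(1+l/m)+3$. The expected cost of refinement on a set of size $r$ is therefore
$$O\bigl(r\Lambda+r\log(2+\log(m/r))\bigr)=O\bigl(\Lambda\sqrt{mr}\bigr).$$
Since $\mathbb E\sqrt{|R_h|}\le\sqrt{m2^{-h}}$, the sum over all $h$ is $O(m\Lambda)$.

Finally, list the differences between consecutive witnesses in the live list of $[m]$. These differences partition the rows. One backward scan gives the highest row outside every live set, so all tie tests take $O(m)$ time. Summing over the $n$ inputs, we obtain:

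**Theorem 4.** *For all $m,n\ge2$ and $1\le l\le n$, COUNTING and IDENTIFICATION can be solved by a Las Vegas comparison algorithm in $O(mn\Lambda)$ expected time. By Theorem 1, this is optimal up to a constant factor, even among comparison algorithms that may err with probability $1/3$.*

## 5. CONCLUDING REMARKS

We have determined the randomized time complexity and the deterministic comparison complexity of counting and identifying one-input qualitative relations in the comparison model. For $\log n\le m\le n^{1-\epsilon}$, the factor $\log(mn)$ in the algorithm of Akutsu *et al.* (2000a) can be reduced to $\log\log n$ and no further. It disappears once the number of examples is proportional to the number of genes. Inhibitory relations can be found within the same bounds by negating the inputs.

Two questions remain. First, we do not know whether $O(mn\Lambda)$ time can be achieved deterministically for all $m$ and $l$. By Theorem 3, the only obstacle is the cost of word operations. Second, our algorithms also solve the consistency problem, which asks for just one related input per output, but Theorem 1 does not cover that problem. Rules with several inputs, including Boolean networks of indegree two or more, are outside the scope of these bounds.
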